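# How Much Can Data Augmentation Increase Variance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Orbanz and Austern found that data augmentation can increase the variance of an estimate, or of its risk, even when it preserves the data distribution. We determine how large the increase can be for convex functions of an average of $n$ points in $\mathbb R^d$. Under a condition on first and second moments, the variance grows by a factor of at most $O(d)$ once $n\ge Cd$, for any number and any choice of invariant transformations. A random reflection attains this order, and for $n\le cd$ the factor can be infinite. As $n\to\infty$, the largest increase becomes universal. It is of order at most $d/\log d$, and we find its exact asymptotics. The main tool is a new inequality: the Jensen gap of a convex function of an average is at most $O(\sqrt d)$ standard deviations, even for discrete data in dimension proportional to $n$.

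## 1 Introduction

Data augmentation replaces each observation by several randomly transformed copies. It is *invariant* if each copy has the law of the original. An invariant augmentation can only reduce the variance of an average [5]. Huang, Orbanz and Austern [8] showed that this conclusion does not pass to non-linear functions of averages. Their examples include the risk of a ridge regressor, which can become more variable while the regressor itself becomes less so.

We ask how large this effect can be. Convex statistics are the natural class to consider. They include norms of estimation errors, convex risks of linear estimators and largest eigenvalues. They also include the ridge risk in the noiseless isotropic case of [8, Section 5], which equals $\lambda^2\operatorname{Tr}(M+\lambda I)^{-2}$ for the sample second-moment matrix $M$. By Jensen's inequality, invariant augmentation never increases the *mean* of such a statistic. We know of no earlier bound on the factor by which it can increase the variance.

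The obstacle is that one needs a *lower* bound on the variance of an arbitrary convex function of an average. The data may be discrete, and the dimension may be too large for Gaussian approximation. We obtain such a bound by resampling one observation so that the average drifts outward.

### 1.1 A non-technical overview

Let $\Lambda_n$ be the largest ratio of augmented to unaugmented variance over all convex statistics.

**1) The increase is at most of order $d$.** If $n\ge Cd$, then $\Lambda_n\le Cd$. No smoothness of the statistic is needed, and no moment beyond the second.

**2) Both occurrences of $d$ are sharp.** A random reflection can give $\Lambda_n\ge cd$ at any sample size $n\geq2$. If $n\le cd$, augmentation can make a deterministic statistic random, so that $\Lambda_n=\infty$.

**3) Universality saves a logarithm.** For a fixed data distribution and $n\to\infty$, the largest increase depends only on two moments. Suppose, for instance, that $k\geq2$ copies are drawn uniformly from a compact linear group whose fixed subspace is non-zero and has codimension $m$. As $m\to\infty$,
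$$\lim_{n\to\infty}\Lambda_n=(1+o(1))\,\big(1-k^{-1/2}\big)^2\frac{m}{\log m}.$$
Without convexity, the worst case for Gaussian surrogates is $k^{m/2}$.

**4) In dimension one there is no increase in the limit.** This already fails in dimension two.

**Structure of the article.** Section 2 fixes notation, and Section 3 gives the finite-sample results. Section 4 treats the Gaussian limit, and Section 5 an example from principal component analysis. The proofs are in the appendices.

## 2 Definitions

**Data and augmentation.** Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$, with mean $\mu$ and invertible covariance $\Sigma$. Let $(\phi_{ij})_{i\le n,j\le k}$ be i.i.d. random maps, independent of the data. We always assume invariance, $\phi_{11}X_1\overset d=X_1$. The standardized averages without and with augmentation are
$$\tilde A=\frac1{\sqrt n}\sum_{i}\Sigma^{-1/2}(X_i-\mu),\qquad A=\frac1{k\sqrt n}\sum_{i,j}\Sigma^{-1/2}(\phi_{ij}X_i-\mu).$$
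Since $A$ is an average of $k$ vectors distributed as $\tilde A$,
$$\mathbb E f(A)\le\mathbb E f(\tilde A)\qquad\text{for every lower semicontinuous convex }f.\tag{1}$$

**Statistics.** A *convex statistic* is a lower semicontinuous convex function $g:\mathbb R^d\to(-\infty,\infty]$ with $g(\tilde A)\in L_2$. Then $g(A)\in L_2$ as well, by (1) for $g_+^2$ and because $g$ has an affine minorant. Write $\sigma^2=\operatorname{Var}g(\tilde A)$ and
$$\Lambda_n=\sup\{\operatorname{Var}g(A):\ g\text{ a convex statistic with }\sigma\le1\}.$$

**Measuring the strength of an augmentation.** With $\Sigma_{12}=\operatorname{Cov}[\phi_{11}X_1,\phi_{12}X_1]$,
$$S^2:=\operatorname{Var}A=\tfrac1kI+\tfrac{k-1}k\,\Sigma^{-1/2}\Sigma_{12}\Sigma^{-1/2}.$$
Since $0\preceq\Sigma_{12}\preceq\Sigma$, the positive square root $S$ has eigenvalues $1\ge s_1\ge\dots\ge s_d\ge k^{-1/2}$. The largest variance ratio for *linear* statistics is $s_1^2$. Put
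$$\kappa=\sum_l(1-s_l^2),\qquad\omega=\sum_l(1-s_l)^2,\qquad\text{so that }\omega\le\kappa\le d.$$
The number $\omega$ is the squared Wasserstein distance between the Gaussian surrogates of $A$ and $\tilde A$.

**Moment condition.** Let $L\ge1$ be such that
$$\|\langle u,X_1-\mu\rangle\|_{L_2}\le L\,\|\langle u,X_1-\mu\rangle\|_{L_1}\qquad\text{for all }u\in\mathbb R^d.$$
A finite $L$ always exists. If all linear marginals have kurtosis at most $K$, one can take $L=\sqrt K$.

**Notation.** The Euclidean norm is $|\cdot|$. Constants $c,C>0$ are absolute, $C_L$ depends only on $L$, and all may change from line to line. We write $\xi$ for a standard Gaussian vector, and $\varphi$, $\Phi$, $\bar\Phi=1-\Phi$ for the normal density, distribution function and tail.

## 3 Theoretical results

**Theorem 1 (Main result).** *Suppose $n\ge C_Ld$. For every $k$, every invariant augmentation and every convex statistic $g$,*

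(i) $\ \operatorname{Var}g(A)\le\mathbb E\big(g(A)-\mathbb Eg(\tilde A)\big)^2\le C_L\,d\,\sigma^2$;

(ii) $\ \mathbb E\big|g(A)-\mathbb Eg(\tilde A)\big|\le C_L\sqrt{1+\kappa}\ \sigma$.

Thus $\Lambda_n\le C_Ld$. In (ii), the dimension is replaced by the amount of variance that the augmentation removes from the average. By Markov's inequality, every fixed quantile of the augmented statistic lies within $O(\sqrt{1+\kappa})$ unaugmented standard deviations of the unaugmented mean.

Part (i) rests on an inequality that does not involve augmentation.

**Theorem 2 (Jensen gap).** *If $n\ge C_Ld$, every convex statistic satisfies*
$$0\le\mathbb Eg(\tilde A)-g(0)\le C_L\sqrt{d\operatorname{Var}g(\tilde A)}.$$

In statistical terms, the bias of the plug-in estimate of a convex function of the mean is at most $C_L\sqrt d$ standard errors. In particular, $\operatorname{Var}\|\tilde A\|\ge(\mathbb E\|\tilde A\|)^2/(C_Ld)$ for every norm.

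**Proposition 3 (Sharpness).** *Let $k\ge2$.*

(i) *For all $n\ge2$ and $C\le m\le d/2$, there are a distribution with $L\le2$, an invariant random reflection with $\kappa=(1-1/k)m$, and a seminorm $g$, such that*
$$\sigma\le C\qquad\text{and}\qquad\inf_{t\in\mathbb R}\mathbb E|g(A)-t|\ge c\sqrt m.$$

(ii) *For every $d\ge C$, there are a distribution with $L\le10$ and an invariant augmentation such that $\Lambda_n=\infty$ for all $n\le cd$.*

(iii) *For $d=1$ and any fixed $n$, the factor $\Lambda_n$ is unbounded if $L$ is unrestricted.*

**Remark 1 (Comments on the main theorem).** (i) *The increase is one-sided.* By (1), $\mathbb E(g(A)-t)_+^2\le\mathbb E(g(\tilde A)-t)_+^2$ for all $t$. A large increase in the variance of a convex risk therefore comes from samples on which the risk is unusually small.

(ii) *Other schemes.* The proof of Theorem 1(i) uses nothing about $A$ except (1). It also covers $k=\infty$, and the reuse of transformations across observations in [8, Appendix A.4] if each transformation preserves the law.

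(iii) *What remains open.* We do not know whether $d$ can be replaced by $1+\kappa$ in Theorem 1(i).

**Remark 2 (Related work).** (i) Inequality (1) is essentially the invariance lemma of Chen, Dobriban and Lee [5]. Recent analyses of augmented regression [9, 11] characterize the level of the risk of particular estimators, rather than the worst change in its variance.

(ii) For norms of Gaussian vectors, Theorem 2 follows from polar coordinates; see Paouris and Valettas [13, Lemma 4.1]. Normal approximation does not carry this over to $n\asymp d$. For instance, the bound of Bentkus [1] on convex sets is informative only for $n\gg d^{7/2}$.

(iii) Bounding fluctuations from below by perturbing the law is a general method developed by Chatterjee [4]. The obvious perturbation here, a dilation, is singular for discrete data. Our proof uses convexity to replace it by a resampling step that dilates only in conditional mean.

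## 4 The Gaussian universality regime

The Gaussian surrogates of $\tilde A$ and $A$ are $\xi$ and $S\xi$. Define
$$\Lambda_\infty=\sup\{\operatorname{Var}g(S\xi):\ g\text{ convex},\ \operatorname{Var}g(\xi)\le1\}.$$
This is the supremum of $\vartheta^{-2}$ over convex statistics, where $\vartheta$ is the ratio of standard deviations introduced in [8]. The universality theorem of [8] concerns a given noise-stable statistic. The next result holds for the supremum over all convex statistics, and needs only two moments.

**Theorem 4 (Universality of the worst case).** *Fix the data distribution, the augmentation and $k$. Then $\max\{\Lambda_n,1\}\to\max\{\Lambda_\infty,1\}$ as $n\to\infty$.*

**Theorem 5 (Value of the worst case).** *Up to absolute constants, $\Lambda_\infty\asymp s_1^2\big(1+\omega/\log(2+\omega)\big)$. Moreover, uniformly in $d$ and $S$,*
$$\Lambda_\infty=(1+o(1))\,s_1^2\,\frac{\omega}{\log\omega}\qquad\text{as }\omega\to\infty.$$

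The worst convex statistic thus exceeds the worst linear one by the factor $\omega/\log\omega$. For uniform draws from a compact linear group, $\Sigma^{-1/2}\Sigma_{12}\Sigma^{-1/2}$ is a projection, and we obtain the formula in Section 1.1. Proposition 3(i) shows that the logarithm is not gained uniformly over distributions, however large $n$ is.

**Proposition 6 (The roles of dimension and convexity).**

(i) *If $d=1$, then $\Lambda_\infty\le1$.*

(ii) *If $s_1=1>s_d$, then $\Lambda_\infty>1$.*

(iii) *If convexity is dropped from its definition, $\Lambda_\infty$ becomes $1/\det S$.*

By (i), the increase that [8] observes with Gamma surrogates in a one-dimensional ridge model has no Gaussian counterpart.

## 5 The largest eigenvalue of a sample covariance matrix

Unbounded increases also occur for standard statistics. Let $X_i=Z_iZ_i^\top$ with $Z_i\sim\mathcal N(0,I_p)$. Augment by applying to $Z_i$ uniformly random orthogonal maps that fix the first basis vector.

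**Proposition 7.** *If $2\le p\le n$ and $k$ is large enough, this augmentation multiplies the variance of the largest eigenvalue of $n^{-1}\sum_iX_i$ by at least $c\,p^{1/3}$.*

The augmentation collapses the bulk of the spectrum. This exposes the first coordinate, whose Gaussian fluctuations exceed the Tracy–Widom fluctuations of the original spectral edge.

# Appendices

Appendix A proves Theorems 1 and 2. Appendix B proves Propositions 3 and 7. Appendix C proves the results of Section 4.

## A Proof of the main result

### A.1 Proof overview

We want to bound how much a convex function $h$ drops from an average $\bar U$ to another point $\bar U-\bar V$.

- By convexity, such a drop forces $h$ to increase from $\bar U$ in the direction $\bar V$.
- We replace one observation by a draw from a tilted law, chosen so that the average moves in that direction in conditional mean. By Jensen's inequality, the noise in this step can only increase $h$ further.
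- The expected increase is the inner product of $h(\bar U)$ with a sum of weakly correlated terms. Cauchy–Schwarz bounds it by the fluctuation of $h(\bar U)$.

### A.2 Two lemmas

Call a random vector $U$ in $\mathbb R^d$ *$L$-regular* if it is centered and
$$\|\langle u,U\rangle\|_{L_2}\le|u|\le L\|\langle u,U\rangle\|_{L_1}\qquad\text{for all }u.$$
Set $\rho=1/(16L^2)$ and $\chi(x)=\min\{1,(2-2|x|/\rho)_+\}$.

**Lemma 8.** *Let $U\sim P$ be $L$-regular. There are jointly measurable functions $w_z:\mathbb R^d\to[-1,1]$, indexed by $|z|\le2\rho$, with*
$$\mathbb Ew_z(U)=0,\qquad\mathbb E[Uw_z(U)]=z,\qquad\|w_z-w_{z'}\|_{L_2(P)}\le2L|z-z'|.$$

*Proof.* Let $\psi$ clip its argument to $[-\frac12,\frac12]$, and let $\Psi(t)=\int_0^t\psi$. Then $\Psi$ is even and convex, $\Psi(t)\ge|t|/2-1/8$, and $t\psi(t)/2\le\Psi(t)\le t\psi(t)$.

As $|z|<1/(2L)$, the function $\theta\mapsto\mathbb E\Psi(\langle\theta,U\rangle)-\langle\theta,z\rangle$ is coercive. Let $\theta$ be a minimizer and $T=\langle\theta,U\rangle$. Then $\mathbb E[U\psi(T)]=z$, so $w_z=\psi(\langle\theta,\cdot\rangle)-\mathbb E\psi(T)$ has the first two properties.

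By Jensen's inequality,
$$|\theta||z|\ge\mathbb E[T\psi(T)]\ge\Psi(|\theta|/L)\ge\frac{|\theta|}{2L}\psi(|\theta|/L).$$
Since $2L|z|<1/2$, this gives $|\theta|\le2L^2|z|$. Hence
$$\mathbb P(|T|>\tfrac12)\le4\,\mathbb E[T\psi(T)]\le8L^2|z|^2\le1/(8L^2).$$

Let $\theta',T'$ correspond to $z'$, and put $D=\psi(T)-\psi(T')$. Outside an event of probability at most $1/(4L^2)$, we have $D=T-T'$. By Cauchy–Schwarz on that event,
$$\|D\|_{L_2}\ge\mathbb E|T-T'|-\frac{|\theta-\theta'|}{2L}\ge\frac{|\theta-\theta'|}{2L}.$$
Since $\psi$ is non-decreasing and 1-Lipschitz,
$$\|D\|_{L_2}^2\le\mathbb E[(T-T')D]=\langle\theta-\theta',z-z'\rangle\le2L\|D\|_{L_2}|z-z'|.$$
This proves the third property. It also shows that $\theta$ is unique and continuous in $z$, which gives measurability. ∎

**Lemma 9.** *Let $(U_i,V_i)_{i\le m}$ be i.i.d. square-integrable pairs in $\mathbb R^d\times\mathbb R^d$, with averages $\bar U,\bar V$. Suppose $U_1$ is $L$-regular and $m\ge d$, and put $K=m\,\mathbb E|\bar V|^2$. If $h$ is lower semicontinuous and convex, with $h(\bar U)\in L_2$ and $h(\bar U-\bar V)\in L_1$, then*
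$$\mathbb E\big[\chi(\bar U)\big(h(\bar U)-h(\bar U-\bar V)\big)\big]\le C_L\sqrt K\,\|h(\bar U)\|_{L_2}.$$

*Proof.* Let $P$ be the law of $U_1$. Define
$$\beta(x,v)=\chi(x)|v|/\rho,\qquad q_{x,v}=\beta(x,v)\big(1+w_{x+\rho v/|v|}\big),$$
with $q_{x,v}=0$ where $\beta(x,v)=0$. Then $q_{x,v}\ge0$ and $\int q_{x,v}\,dP=\beta(x,v)$.

By Lemma 8, $(x,e)\mapsto\chi(x)(1+w_{x+\rho e})$ is a bounded Lipschitz map from $\mathbb R^d\times\{|e|=1\}$ to $L_2(P)$. Therefore, in the norm of $L_2(P)$,
$$\|q_{x,v}\|\le C_L|v|,\qquad\|q_{x,v}-q_{x',v'}\|\le C_L\big(|v-v'|+|v'|\,|x-x'|\big).\tag{2}$$
The same bounds hold for $\beta$.

**Step 1: Drift.** Let $\bar U^{(i)},\bar V^{(i)}$ be the averages after the $i$th pair is replaced by an independent copy $(U_i',V_i')$. Let $\mathbb E'$ integrate over the copies.

Condition on a sample with $\beta(\bar U,\bar V)>0$, and put $z=\bar U+\rho\bar V/|\bar V|$. Replace a uniformly chosen $U_i$ by a draw from the law $(1+w_z)P$, which has mean $z$. The new average has mean $\bar U+t\bar V$, where $t=\rho/(m|\bar V|)$. Jensen's inequality and convexity along a line give
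$$\frac1m\sum_i\mathbb E'\big[h(\bar U^{(i)})(1+w_z(U_i'))\big]\ge h(\bar U+t\bar V)\ge h(\bar U)+t\big(h(\bar U)-h(\bar U-\bar V)\big).$$
Multiplying by $\chi(\bar U)/t$ yields
$$\chi(\bar U)\big(h(\bar U)-h(\bar U-\bar V)\big)\le\sum_i\Big(\mathbb E'\big[h(\bar U^{(i)})\,q_{\bar U,\bar V}(U_i')\big]-h(\bar U)\beta(\bar U,\bar V)\Big).$$
Both sides vanish if $\beta(\bar U,\bar V)=0$. Take expectations, and in the $i$th term exchange the $i$th pair with its copy. The right side becomes $\mathbb E[h(\bar U)\sum_iT_i]$, where
$$T_i=\mathbb E'\big[q_{\bar U^{(i)},\bar V^{(i)}}(U_i)\big]-\beta(\bar U,\bar V).$$
It remains to show that $\mathbb E(\sum_iT_i)^2\le C_LK$.

**Step 2: Weak correlation.** We use an argument familiar from algorithmic stability [3]. Let $\mathbb E_j$ integrate out the $j$th pair. The operators $\Delta_j=\mathrm{id}-\mathbb E_j$ are commuting orthogonal projections. Since $\int q\,dP=\beta$, we have $\mathbb E_iT_i=0$. Hence $\mathbb E[T_iT_j]=\mathbb E[\Delta_jT_i\,\Delta_iT_j]$, and
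$$\mathbb E\Big(\sum_iT_i\Big)^2\le\sum_{i,j}\mathbb E(\Delta_jT_i)^2.$$

As $U_i$ is independent of $(\bar U^{(i)},\bar V^{(i)})$, the first bound in (2) gives $\mathbb ET_i^2\le C_LK/m$.

For $j\ne i$, let $T_i^j$ be $T_i$ with $(U_j,V_j)$ replaced by its mean. This moves the averages by $|U_j|/m$ and $|V_j-\mathbb EV_j|/m$, where $\mathbb E|U_j|^2\le d$ and $\mathbb E|V_j-\mathbb EV_j|^2\le K$. The new $V$-averages are independent of $U_j$ and have second moment at most $K/m$. The second bound in (2) gives
$$\mathbb E(\Delta_jT_i)^2\le\mathbb E(T_i-T_i^j)^2\le C_L\Big(\frac K{m^2}+\frac Km\cdot\frac d{m^2}\Big)\le\frac{C_LK}{m^2}.$$
Summing over $i$ and $j$ finishes the proof. ∎

### A.3 Proofs of Theorems 2 and 1

We may assume $\mu=0$, $\Sigma=I$ and $\mathbb Eg(\tilde A)=0$. Then $X_1$ is $L$-regular. Put $J=-g(0)$, which is non-negative by Jensen's inequality.

*Proof of Theorem 2.* Apply Lemma 9 with $U_i=V_i=X_i$ and $h(x)=g(\sqrt n\,x)$, so that $K=d$. This gives
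$$J\,\mathbb E\chi(\bar U)\le(C_L\sqrt d+1)\,\sigma.$$
By Markov's inequality, $\mathbb E\chi(\bar U)\ge1-4d/(n\rho^2)\ge1/2$ for $n\ge C_Ld$. ∎

*Proof of Theorem 1(i).* By (1), $\mathbb Eg(A)_+^2\le\sigma^2$.

Since $\tilde A$ is centered and non-degenerate, $0$ is interior to the convex set $\{g<\infty\}$. So there is a vector $u$ with $g(x)\ge-J+\langle u,x\rangle$ for all $x$. It follows that
$$\mathbb Eg(A)_-^2\le\mathbb E(J-\langle u,A\rangle)^2\le J^2+|u|^2.$$
To bound $u$, note that
$$\mathbb E|\langle u,\tilde A\rangle|=2\,\mathbb E\langle u,\tilde A\rangle_+\le2(J+\sigma).$$
Let $\varepsilon_i$ be independent uniform signs. Symmetrization and the inequalities of Jensen and Khintchine give
$$\mathbb E|\langle u,\tilde A\rangle|\ge\frac{1}{2\sqrt n}\,\mathbb E\Big|\sum_i\varepsilon_i\Big|\;\mathbb E|\langle u,X_1\rangle|\ge\frac{c|u|}L.$$
Hence $|u|\le C_L(J+\sigma)$, and Theorem 2 gives $\mathbb Eg(A)^2\le C_Ld\sigma^2$. ∎

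*Proof of Theorem 1(ii).* Since $\mathbb E|g(A)|=2\,\mathbb Eg(A)_+-\mathbb Eg(A)\le2\sigma-\mathbb Eg(A)$, it suffices to bound $-\mathbb Eg(A)$. Put
$$X_i^*=\phi_{i1}X_i,\qquad Y_i=\frac1k\sum_j\phi_{ij}X_i,\qquad A^*=\frac1{\sqrt n}\sum_iX_i^*.$$
Then $A^*\overset d=\tilde A$. Exchangeability in $j$ gives $\mathbb E\langle A^*,A\rangle=\mathbb E|A|^2$, so $\mathbb E|A^*-A|^2=\kappa$.

We first set aside large observations. Let $M=4L\sqrt d$, so that $p=\mathbb P(|X_1|>M)\le1/(16L^2)$. Let $\mathcal I=\{i:|X_i^*|\le M\}$ and $m=|\mathcal I|$. Let $\mathcal F$ be generated by $\mathcal I$ and $(X_i^*,Y_i)_{i\notin\mathcal I}$. With $\mu_0=\mathbb E[X_1\mid|X_1|\le M]$, define for $i\in\mathcal I$
$$U_i=\frac{X_i^*-\mu_0}2,\qquad V_i=\frac{X_i^*-Y_i}2+\frac1{2m}\sum_{j\notin\mathcal I}(X_j^*-Y_j).$$
Given $\mathcal F$, these pairs are i.i.d. The $U_i$ are centered, satisfy $|U_i|\le M$, and have covariance at most $I$.

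Cauchy–Schwarz gives $(1-p)|\mu_0|\le\sqrt p$. So, for a unit vector $u$,
$$2\,\mathbb E\big[|\langle u,U_i\rangle|\,\big|\,\mathcal F\big]\ge\mathbb E\big[|\langle u,X_1-\mu_0\rangle|\,\mathbb 1_{\{|X_1|\le M\}}\big]\ge\frac1L-2\sqrt p\ge\frac1{2L}.$$
Thus $U_i$ is conditionally $4L$-regular. We use the corresponding $\rho$ and $\chi$.

For an $\mathcal F$-measurable vector $b$, we have $A^*=2m\bar U/\sqrt n+b$ and $A=A^*-2m\bar V/\sqrt n$. On $\{m\ge n/2\}$, it follows that $m|\bar V|^2\le|A^*-A|^2$. Put $\zeta=\chi(\bar U)\mathbb 1_{\{m\ge n/2\}}$. Apply Lemma 9 conditionally to $h(x)=g(2mx/\sqrt n+b)$, and then use Cauchy–Schwarz:
$$\mathbb E\big[\zeta\,(g(A^*)-g(A))\big]\le C_L\sqrt\kappa\,\sigma.$$

On $\{m\ge n/2\}$, conditionally on $\mathcal F$, the variable $|\bar U|^2$ has mean at most $d/m\le\rho^2/8$. Its variance is at most $M^2d/m^3+2d/m^2\le C_L/n$. Chebyshev's inequality, applied to $|\bar U|^2$ and to $m$, gives $\mathbb P(\zeta\ne1)\le C_L/n$. By part (i),
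$$\mathbb E\big[(1-\zeta)\,|g(A^*)-g(A)|\big]\le C_L\sqrt{d/n}\ \sigma\le C_L\sigma.$$
Adding the last two displays gives $-\mathbb Eg(A)\le C_L(\sqrt\kappa+1)\sigma$. ∎

## B Derivation of examples

Convexity is preserved by affine maps, so we need not standardize the averages here.

### B.1 Proof of Proposition 3(i)

Let $X_i=(G_i+\sqrt{nm}\,B_iE_i,\ G_i',\ G_i'')$, with all variables independent. Here $G_i,G_i'\sim\mathcal N(0,I_m)$ and $G_i''\sim\mathcal N(0,I_{d-2m})$. Further, $B_i$ is Bernoulli$(1/n)$, and $E_i$ is uniform on $\{\pm e_1,\dots,\pm e_m\}$.

Then $\Sigma\preceq2I$, and Jensen's inequality gives $\mathbb E|\langle u,X_1\rangle|\ge\sqrt{2/\pi}\,|u|$. So we may take $L=2$. The augmentation multiplies the second block by a uniform random sign, which gives $\kappa=(1-1/k)m$.

Let $x,y$ be the first two blocks of $\sqrt n$ times the average, and put
$$g=\max\{0.9\|x\|_\infty,\ |y|\}.$$
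With or without augmentation, $x=G+\sqrt m\,Q$, where $G\sim\mathcal N(0,I_m)$ and $Q=\sum_iB_iE_i$. The vectors $G,Q,y$ are independent.

*Without augmentation,* $y\sim\mathcal N(0,I_m)$ and
$$|g-\sqrt m|\le\big||y|-\sqrt m\big|+(\|G\|_\infty-0.1\sqrt m)_++\sqrt m\,(\|Q\|_\infty-1)_+.$$
The first two terms are bounded in $L_2$. Let $N_l\sim\mathrm{Bin}(n,1/(nm))$ count the non-zero terms of $Q$ in coordinate $l$. Then
$$\mathbb E(\|Q\|_\infty-1)_+^2\le\sum_l\mathbb E[N_l(N_l-1)]\le1/m.$$
Hence $\sigma\le C$.

*With augmentation,* $\mathbb E|y|^2=m/k\le m/2$, so $|y|\le0.8\sqrt m$ with probability at least $1/5$. For $m\ge C$, we have $\|G\|_\infty\le0.05\sqrt m$ with probability at least $1/2$. On both events together:

- if $\sum_iB_i=0$, then $g\le0.8\sqrt m$;
- if $\sum_iB_i=1$, then $g\ge0.85\sqrt m$.

Each of these two cases has probability at least $1/4$. ∎

### B.2 Proof of Proposition 3(ii) and (iii)

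(ii) Draw $N=10^4d$ independent standard Gaussian points $\gamma_i\in\mathbb R^d$, with average $\bar\gamma$ and convex hull $\mathcal K$. We use the following theorem of Donoho and Tanner [6]. For a fixed ratio $N/d$, there is $c>0$ such that, with probability tending to one as $d\to\infty$, every set of at most $cd$ of the points is the vertex set of a face of $\mathcal K$.

By symmetrization and contraction,
$$\mathbb E\Big[\sup_{|u|=1}\Big|\frac1N\sum_i|\langle u,\gamma_i\rangle|-\sqrt{2/\pi}\Big|+|\bar\gamma|\Big]\le5\sqrt{d/N}=0.05.$$
Also, $\mathbb E\sup_{|u|=1}(N^{-1}\sum_i\langle u,\gamma_i\rangle^2)^{1/2}\le1+\sqrt{d/N}$. With probability above $1/2$, these two random quantities are at most $1/4$ and $5$ respectively. For large $d$, we can therefore fix points that have the face property and whose uniform distribution has $L\le10$. Take this as the data distribution, and augment by uniformly random permutations of the points.

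Let $n\le cd$. Since $nk\ge n+1$, the augmented average has a possible value $y_0$ that involves at least $n+1$ distinct points. Define the polyhedral convex function
$$g(y)=-\max\{t\in[0,1]:\ y\in ty_0+(1-t)\mathcal K\}\qquad(y\in\mathcal K),$$
with $g=\infty$ outside $\mathcal K$.

The unaugmented average lies in a face with at most $n$ vertices. If $g$ were negative there, that face would contain $y_0$, and hence $n+1$ vertices. So the unaugmented statistic is identically zero. The augmented statistic equals $-1$ at $y_0$ and $0$ at each vertex, and both values have positive probability.

(iii) Let $X_1$ be Bernoulli$(p)$, and let each $\phi_{ij}$ replace its argument by a fresh draw. Let $g=x(x-1)$, where $x$ is $n$ times the average. As $p\to0$, the unaugmented variance is $O(p^2)$. After augmentation, $x=0$ with probability tending to one, and $x=1/k$ with probability $\sim nkp$. So the augmented variance is of order $p$. ∎

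### B.3 Proof of Proposition 7

By [10, Corollary 3], $\operatorname{Var}\lambda_{\max}(\sum_iZ_iZ_i^\top)\le Cnp^{-1/3}$ for $n\ge p$. So the unaugmented variance is at most $Cp^{-1/3}/n$.

As $k\to\infty$, the augmented matrix converges almost surely to $\operatorname{diag}(a,bI_{p-1})$. Here $na\sim\chi_n^2$ and $n(p-1)b\sim\chi^2_{n(p-1)}$ are independent. The events $\{\max(a,b)\le1\}$ and $\{a\ge1+n^{-1/2}\}$ each have probability at least $c$. Hence $\operatorname{Var}\max(a,b)\ge c/n$. Variance is lower semicontinuous under almost sure convergence, and the claim follows. ∎

## C Proofs for Section 4

We take $S$ diagonal. Every finite convex function is an increasing limit of maxima of finitely many affine functions. By dominated convergence, the supremum defining $\Lambda_\infty$ may be restricted to such maxima, which we call polyhedral.

### C.1 Proof of Theorem 4

Write $A_n,\tilde A_n$ to show the dependence on $n$. They converge weakly to $S\xi$ and $\xi$, and their second moments do not depend on $n$. So $|A_n|^2$ and $|\tilde A_n|^2$ are uniformly integrable. Testing on polyhedral functions gives $\liminf\Lambda_n\ge\Lambda_\infty$.

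Conversely, let $g_n$ be convex statistics with $\mathbb Eg_n(\tilde A_n)=0$ and $\mathbb Eg_n(\tilde A_n)^2\le1$. For large $n$, the probability that $\tilde A_n$ lies in a given ball is bounded away from zero. That ball therefore contains a point at which $|g_n|$ is bounded uniformly in $n$.

Apply this to small balls around the vertices of a large cube. Convexity then bounds $g_n$ above on compact sets. Using also a ball at the origin, it bounds $g_n$ below on compact sets. So any subsequence has a further subsequence along which $g_n$ converges locally uniformly to a finite convex function $g$. Along it, the subgradients at $0$ are bounded, so $g_n(x)\ge-b(1+|x|)$ for some $b$.

By this lower bound and (1), $g_n(A_n)$ is bounded in $L_2$. Hence $\mathbb Eg_n(A_n)\to\mathbb Eg(S\xi)$. Likewise $\mathbb Eg(\xi)=0$, and $v:=\mathbb Eg(\xi)^2\le1$.

For $M>0$, put $H_M(t)=t^2-(t-M)_+^2$. Applying (1) to $(g_n-M)_+^2$ gives
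$$\mathbb Eg_n(A_n)^2\le\mathbb EH_M(g_n(A_n))+1-\mathbb EH_M(g_n(\tilde A_n)).$$
Since $0\le H_M(t)\le2Mt_++t_-^2$, both variables on the right are uniformly integrable. Let $n\to\infty$ and then $M\to\infty$:
$$\limsup\operatorname{Var}g_n(A_n)\le\operatorname{Var}g(S\xi)+1-v\le\Lambda_\infty v+1-v\le\max\{\Lambda_\infty,1\}.\qquad∎$$

### C.2 Proof of Theorem 5

**Upper bound.** Let $g$ be polyhedral with $\mathbb Eg(\xi)=0$ and $\mathbb Eg(\xi)^2\le1$. Convexity and Gaussian integration by parts give
$$-\mathbb Eg(S\xi)\le\mathbb E\langle\nabla g(\xi),(I-S)\xi\rangle=\mathbb E\Big[g(\xi)\sum_l(1-s_l)(\xi_l^2-1)\Big]\le\sqrt{2\omega}.$$

Put $h(x)=g(0)+(g(Sx)-g(0))/s_1$, so that $\operatorname{Var}g(S\xi)=s_1^2\operatorname{Var}h(\xi)$. By convexity, $h(x)\le g(Sx/s_1)$. Now $\xi$ is distributed as $S\xi/s_1$ plus an independent centered Gaussian vector. Jensen's inequality for $g_+^2$, together with $\mathbb Eg(S\xi)\ge g(0)$, therefore gives
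$$\mathbb Eh(\xi)_+^2\le1,\qquad\mathbb Eh(\xi)\ge\mathbb Eg(S\xi)\ge-\sqrt{2\omega}.\tag{3}$$

As in [12], we control the lower tail by Ehrhard's inequality [7]. It implies that $h(\xi)\overset d=h^*(\xi_1)$ for a non-decreasing convex function $h^*$ on $\mathbb R$; see [14, Lemma 2.2].

Fix $0<r_0<r_1$, and put $D=h^*(r_0)_-$ and $\delta=\bar\Phi(r_0)^{1/2}$. Split $h^*=h_1+h_2$, where $h_1(t)=h^*(\min\{t,r_0\})$. Since $0\le h_2\le(h^*_++D)\mathbb 1_{(r_0,\infty)}$, we have $\|h_2(\xi_1)\|_{L_2}\le1+D\delta$. By (3), $-\sqrt{2\omega}\le h^*(r_0)+1+D\delta$, so
$$D\le\frac{\sqrt{2\omega}+1}{1-\delta}.$$

Also by (3), $h^*(r_1)\le\bar\Phi(r_1)^{-1/2}$. By convexity, the Lipschitz constant of $h_1$ is at most the slope of the chord of $h^*$ over $[r_0,r_1]$. Therefore
$$\sqrt{\operatorname{Var}h(\xi)}\le\frac{\bar\Phi(r_1)^{-1/2}+D}{r_1-r_0}+1+D\delta.$$

The choice $r_0=1$, $r_1=2$ gives $\Lambda_\infty\le Cs_1^2(1+\omega)$. For large $\omega$, choose $r_0=(\log\omega)^{1/4}$ and $\bar\Phi(r_1)=(\log\omega)/\omega$. Then $r_1\sim\sqrt{2\log\omega}$ and $\delta=o(1/r_1)$. The right side is at most $(1+o(1))\sqrt{\omega/\log\omega}$.

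**Lower bound.** Linear functions give $\Lambda_\infty\ge s_1^2$, so it remains to consider $\omega\to\infty$. Fix $\epsilon\in(0,0.1)$ and write $t_l=1-s_l$.

Let $I_0=\{l\ge2:t_l\le\epsilon\}$. Split the other indices $l\ge2$ into $O_\epsilon(1)$ non-empty groups $I_j$ of sizes $m_j$, such that $\tau_j\le t_l\le(1+\epsilon)\tau_j$ on $I_j$ for some $\tau_j$. Define
$$u(x)=\frac12\sum_{l\in I_0}t_lx_l^2+\sum_{j\geq1}\tau_j\sqrt{m_j}\,|x_{I_j}|-u_0,$$
where $u_0$ makes $\mathbb Eu(\xi)=0$. The standard bound $\mathbb E|\xi_{I_j}|\ge\sqrt{m_j-1/2}$ gives $\operatorname{Var}|\xi_{I_j}|\le1/2$, so $\operatorname{Var}u(\xi)\le\omega/2$.

Replace each $|(S\xi)_{I_j}|$ in $u(S\xi)$ by its upper bound $(1-\tau_j)|\xi_{I_j}|$. The resulting variable has variance at most $\omega/2$, and mean
$$-\sum_{l\in I_0}t_l^2(1-t_l/2)-\sum_{j\geq1}\tau_j^2\sqrt{m_j}\,\mathbb E|\xi_{I_j}|\ \le\ -(1-2\epsilon)\omega+O_\epsilon(1).$$
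Hence $u(S\xi)\le-(1-3\epsilon)\omega$ with probability $1-o(1)$.

Now put $r=\sqrt{2\log\omega}$ and $a=(1-4\epsilon)\omega/r$, and define
$$g(x)=\max\{u(x),\ a(x_1-r)\}.$$
Without augmentation,
$$\mathbb Eg(\xi)^2\le\mathbb Eu(\xi)^2+a^2\,\mathbb E(\xi_1-r)_+^2\le\omega/2+a^2/\omega=(1+o(1))\,\omega/2.$$
If $|\xi_1|\le\epsilon r$, then $a(s_1\xi_1-r)\ge-(1-3\epsilon)\omega$. So $g(S\xi)=a(s_1\xi_1-r)$ with probability $1-o(1)$, and $\operatorname{Var}g(S\xi)\ge(1-o(1))s_1^2a^2$. The ratio of the two variances is at least
$$(1-o(1))(1-4\epsilon)^2s_1^2\,\omega/\log\omega.$$
Let $\epsilon\to0$. ∎

### C.3 Proof of Proposition 6

(i) Let $g$ be polyhedral on $\mathbb R$, and put $f(x)=g(sx)-\mathbb Eg(s\xi)$. Differentiating the normal density gives
$$s\,\tfrac{d}{ds}\operatorname{Var}g(s\xi)=Q(f,f),\qquad Q(f_1,f_2):=\mathbb E[f_1(\xi)f_2(\xi)(\xi^2-1)].$$
It suffices to show $Q(f,f)\ge0$. Write $f$ as a finite sum $\alpha x+\sum_a\nu_au_a$, with $\nu_a\ge0$ and
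$$u_a(x)=(x-a)_+-\bar\Phi(a)\,x-\mathbb E(\xi-a)_+.$$

Let $R=\bar\Phi/\varphi$. Two integrations by parts give $Q(x,x)=2$ and $Q(x,u_a)=a\varphi(a)$. For $a\le b$, they give
$$\begin{aligned}Q(u_a,u_b)&=\varphi(a)u_b(a)+\varphi(b)u_a(b)+2\Phi(a)\bar\Phi(b)\\&=\varphi(a)\varphi(b)\big[(b-a)(R(-a)+R(b))+2R(-a)R(b)-2\big].\end{aligned}$$
After minimizing over $\alpha$, it suffices to show that for $a\le b$,
$$F:=(b-a)(R(-a)+R(b))+2R(-a)R(b)-2-ab/2\ \ge\ 0.$$

The function $R(x)=\int_0^\infty e^{-xt-t^2/2}\,dt$ is log-convex and satisfies $R'=xR-1$. Hence $R^2+xR-1=RR''-(R')^2\ge0$, which is Birnbaum's inequality [2]. In particular, $R(x)\ge1/(x+1)$ for $x\ge0$. By the symmetry $(a,b)\mapsto(-b,-a)$, there are two cases.

*Case $a\le0\le b$.* Put $x=(b-a)/2$. Log-convexity gives $F\ge4xR(x)+2R(x)^2-2\ge0$.

*Case $0\le a\le b$.* Put $t=b-a$ and $P=R(-a)-(a+1)/2$. Expanding the integral in powers of $a$ gives $R(-a)\ge\frac54+a+\frac58a^2+\frac13a^3$. Hence $2P\ge(a+\frac32)(1+\frac{a^2}2)$. Using $R(b)\ge1/(a+1+t)$,
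$$F\ge P\Big(t+\frac2{a+1+t}\Big)-1-\frac{a^2}2\ge\frac{2P}{a+3/2}-1-\frac{a^2}2\ge0.$$
The middle step holds because $t+2/(a+\frac32+t)$ is increasing in $t\ge0$.

(ii) For $g(x)=x_1+\epsilon e^{x_d-x_1}$,
$$\operatorname{Var}g(S\xi)-\operatorname{Var}g(\xi)=2\epsilon\big(e-e^{(1+s_d^2)/2}\big)+O(\epsilon^2).$$
This is positive for small $\epsilon>0$.

(iii) The density of $S\xi$ relative to $\xi$ is continuous and has maximum $1/\det S$, attained at the origin. Hence
$$\operatorname{Var}g(S\xi)\le\mathbb E\big(g(S\xi)-\mathbb Eg(\xi)\big)^2\le\operatorname{Var}g(\xi)/\det S.$$
Indicators of shrinking balls around the origin attain this ratio in the limit. ∎
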